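\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{A.}
\newtheorem{assumptionB}{B.}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PHhat}{\widehat{PH}{}^{\epsilon}}

\title{Persistent homology of the derivative of a regression curve: a corrected consistency theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Kumar and Dhar estimate the persistent homology of the derivative of a regression function by differentiating the Nadaraya--Watson estimator. Their main theorem bounds the bottleneck error by $5\epsilon$ outside an event of probability $O(ne^{-Cnh^6})$, where $n$ is the sample size and $h$ is the bandwidth. We show that this theorem is false as stated, including for the two kernels that they use. It becomes true after one change, which is to estimate the derivative by the local linear slope with the same kernel and bandwidth. For the truncated Gaussian kernel, only the denominator of the estimator changes. We prove the corrected theorem under the original assumptions, with error $3\epsilon$ and failure probability at most $3ne^{-cnh^3}$ for an explicit $c$. This implies the original bound with its original constants. The proof uses only the mean value theorem, Hoeffding's inequality and the stability theorem. We also determine what the original estimator recovers.

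\medskip
\noindent\textbf{Keywords:} Persistent homology, Non-parametric regression, Derivative estimation, Local linear slope, Bottleneck distance.

\section{Introduction}\label{sec:intro}

Much of the shape of a regression function $m$ can be read from its derivative $m_1$. One way to summarize $m_1$ is to follow the connected components of the super-level sets
\begin{equation}\label{eq:Dt}
D_t=\{x: m_1(x)\ge t\}
\end{equation}
as $t$ decreases. Persistent homology records the levels at which these components appear and merge. This article concerns its estimation from a noisy sample.

The usual approach is to estimate a function uniformly and then apply the stability theorem of \cite{CEH} (see, e.g., \cite{BCKL} for regression functions and \cite{Fasy} for densities). The recovery of persistent homology from function values at sample points was studied in \cite{CGOS}. Bobrowski, Mukherjee and Taylor \cite{BMT} filtered a union of balls around the sample by a kernel estimator, and proved consistency for densities and regression functions without assuming uniform convergence. Related estimators are analyzed in \cite{Shin} and \cite{Henneuse}.

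Derivative estimation also has a long history. Uniform convergence was studied in \cite{SY} for derivatives of the Nadaraya--Watson estimator with smooth kernels, and in \cite{Stone} for local polynomial estimators (see also \cite{FG}). Racine \cite{Racine} discusses the distinction between the derivative of a fitted curve and the slope of a local fit.

The closest work is that of Kumar and Dhar \cite{KD}, who apply the procedure of \cite{BMT} to the derivative of the Nadaraya--Watson estimator. Their Theorem~3.1 asserts that the output is within $5\epsilon$ of the persistent homology of $m_1$ with high probability. We know of no other proof of that assertion, and of no earlier correction.

\subsection{Contribution}

\emph{The main theorem of \cite{KD} cannot be proved as printed, because it is false.} The quickest way to see the problem is to take the uniform kernel on $[-1,1]$. It is admissible, but it makes the Nadaraya--Watson curve piecewise constant, so the estimated derivative vanishes whatever $m$ may be. Corollary~\ref{cor:false} gives a counterexample for every admissible unimodal kernel, including the truncated Gaussian and Cauchy kernels used in \cite{KD}.

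Our main result, Theorem~\ref{th:main}, is the same theorem with the local linear slope as the estimator of $m_1$. The model, the assumptions, the kernels, the bandwidths, the topological procedure and the target are unchanged, and the bound is stronger.

The proof rests on two observations. First, the whole estimated filtration is, up to homotopy, the super-level set filtration of one step function. Second, a least squares slope is a convex combination of values of $m_1$ plus a weighted sum of errors. So a single error bound at the sample points handles all levels at once. The argument in \cite{KD}, which follows \cite{BMT}, uses inflated and deflated level sets, false positive and false negative bounds at each level, a union bound over levels, a discretization of the true filtration, and weak interleavings. None of these is needed here.

The ingredients are classical. Passing from sample values to persistence diagrams through stability is an idea found in \cite{BCKL} and \cite{CGOS}, and the view of a least squares slope as an average of derivatives appears in \cite{Yitzhaki}. What we add is the short argument assembled from them, the counterexample, and the description of the original estimator in Theorem~\ref{th:NW}.

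\subsection{Challenges}

The kernels in \cite{KD} are bounded away from zero on a compact support, so they have jumps. The fitted curve jumps whenever an observation enters or leaves the window, and its pointwise derivative misses that part of its variation. The lost fraction does not tend to zero with $h$. A repair must remove this bias, and it must also work at the endpoints of the design, where the window is one-sided. The local linear slope does both, because it is exact for linear functions on every nondegenerate design.

\subsection{Outline}

Section~\ref{sec:prelim} recalls the stability theorem. Section~\ref{sec:main} describes the procedure and states the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendix, Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

Homology has coefficients in a field. For a real function $f$ on a topological space, $PH_k(f)$ is the family of vector spaces $H_k(\{f\ge t\})$, $t\in\mathbb{R}$, with the maps induced by inclusion. When these spaces are finite-dimensional, $PH_k(f)$ has a persistence diagram, the multiset of the (birth, death) levels of its classes. A class that never dies has death level $-\infty$.

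\begin{definition}[\textbf{Tame function}]
As in \cite{KD}, a function is tame if it is continuous, its super-level sets have finite-dimensional homology, and this homology changes at only finitely many levels.
\end{definition}

\begin{definition}[\textbf{Bottleneck distance}]
Add the diagonal, with infinite multiplicity, to each of two diagrams. Their bottleneck distance $\delta_B$ is the infimum, over all bijections between them, of the supremum of the sup-norm distances between matched points.
\end{definition}

We use stability in the following form, due to \cite{CEH} and \cite{CCGGO}. It is Corollary~3.6 of \cite{BL}, applied to $-f$ and $-g$.

\begin{theorem}[\textbf{Stability theorem}]\label{th:stab}
Let $f$ and $g$ be real functions, not necessarily continuous, on one topological space. If all their super-level sets have finite-dimensional $H_k$, then
\[
\delta_B(PH_k(f),PH_k(g))\le\|f-g\|_\infty .
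\]
\end{theorem}

\section{Problem formulation and main results}\label{sec:main}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ of real random variables. The law of $X$ has density $p$ and support $\X$. Write
\[
Y_i=m(X_i)+u_i,\qquad m(x)=\mathbb{E}(Y\mid X=x),\qquad m_1=m'.
\]
The functions $m$ and $m_1$, and the sets \eqref{eq:Dt}, are considered on $\X$.

Fix $\epsilon>0$ and a bandwidth $h>0$, and put $\B_h(x)=[x-h,x+h]$. Given an estimator $\hat f$, the procedure of \cite{BMT} and \cite{KD} is as follows.
\begin{enumerate}
\item For each level $t$, let $\hat D_t$ be the union of the balls $\B_h(X_i)$ with $\hat f(X_i)\ge t$.
\item Keep the levels in $2\epsilon\mathbb{Z}$. That is, put $\hat D^\epsilon_t=\hat D_{2\epsilon\lceil t/2\epsilon\rceil}$ for $t\in\mathbb{R}$.
\item Output the $k$th persistent homology of $\{\hat D^\epsilon_t\}$, denoted by $\PHhat_k[\hat f]$.
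\end{enumerate}

The assumptions of \cite{KD} on the kernel $K$ and on the model are the following.

\begin{assumption}\label{A1}
$K$ is an even multiple of a probability density, $0\le K\le K(0)=1$, and the support $S$ of $K$ lies in $[-1,1]$.
\end{assumption}
\begin{assumption}\label{A2}
$\delta=\inf_S K>0$.
\end{assumption}
\begin{assumption}\label{A3}
$K'(v)=v\psi(v)K(v)$, where $\tau_1\le\psi\le\tau_2$ for real constants $\tau_1,\tau_2$.
\end{assumption}
\begin{assumptionB}\label{B1}
$p$ is tame and bounded on $\X$, and $X_{min}<X<X_{max}$ almost surely.
\end{assumptionB}
\begin{assumptionB}\label{B2}
$\X$ is compact and $p_{min}=\inf_\X p>0$.
\end{assumptionB}
\begin{assumptionB}\label{B3}
$Y_{min}<Y<Y_{max}$ almost surely, for real constants $Y_{min},Y_{max}$.
\end{assumptionB}
\begin{assumptionB}\label{B4}
$m$ is continuous and bounded.
\end{assumptionB}
\begin{assumptionB}\label{B5}
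$m_1$ is continuous and tame on $\X$, and $\gamma_1<m_1<M_1$.
\end{assumptionB}

\begin{remark}\label{rem:reading}
By A.~\ref{A2}, $K$ is discontinuous on the boundary of $S$. If A.~\ref{A3} were required there, no kernel would be admissible. As for the truncated kernels in \cite{KD}, it is required off that boundary, and at $0$, because the estimator \eqref{eq:NW} below involves $K'(0)$ at each sample point. In particular, $K$ is continuous at $0$, so there is a largest $s\in(0,1]$ with $[-s,s]\subseteq S$. The kernels used in \cite{KD} have $s=1$.

By B.~\ref{B5}, the compact set $\X=D_{\gamma_1}$ has finitely many components. It has no isolated point, since it is the support of a law with a density. Thus $\X$ is a finite union of disjoint compact intervals of positive length.
\end{remark}

For a point $x$, let $w_j=K((x-X_j)/h)$. The estimator used in \cite{KD} is
\begin{equation}\label{eq:NW}
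\hat m_{1,n}(x)=\frac{\mathrm d}{\mathrm dx}\,\frac{\sum_j w_jY_j}{\sum_j w_j}.
\end{equation}
Theorem~3.1 of \cite{KD} asserts that, under the above assumptions, if $h\to0$ and $nh^6\to\infty$, then $\hat f=\hat m_{1,n}$ satisfies
\begin{equation}\label{eq:claim}
\PP\Big(\delta_B\big(\PHhat_k[\hat f],PH_k(m_1)\big)\le5\epsilon\Big)\ge1-3M_\epsilon\, n\,e^{-C_{\epsilon/2}nh^6}
\end{equation}
for every $k$. As in the two lemmas from which it is derived there, $n$ is understood to be large enough. Here $M_\epsilon$ is a positive integer that counts grid levels and does not depend on $n$, and
\begin{equation}\label{eq:C}
C_\epsilon=\frac{8\delta^2p_{min}^2(\gamma_1+\epsilon)^2}{(X_{max}-X_{min})^2\,[\tau_2(Y_{max}-Y_{min}\delta)+\tau_1Y_{min}\delta(1-\delta)]^2}.
\end{equation}

We replace \eqref{eq:NW} by the slope of the least squares line with the same weights:
\begin{equation}\label{eq:LL}
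\hat b_n(x)=\frac{\sum_j w_j(X_j-\bar X)Y_j}{V(x)},\qquad
\bar X=\frac{\sum_jw_jX_j}{\sum_jw_j},\qquad
V(x)=\sum_jw_j(X_j-\bar X)^2 .
\end{equation}
If a denominator vanishes, we set $\hat b_n(x)=0$. The main result is the following.

\begin{theorem}\label{th:main}
Assume A.~\ref{A1}--A.~\ref{A3} and B.~\ref{B1}--B.~\ref{B5}. Let $\epsilon>0$ and
\[
c_\epsilon=\frac{\delta s^3p_{min}\,\epsilon^2}{1024\,(Y_{max}-Y_{min})^2}.
\]
There is $h_0>0$ such that, for all $h\le h_0$, $n\ge1$ and $k\ge0$,
\begin{equation}\label{eq:main}
\PP\Big(\delta_B\big(\PHhat_k[\hat b_n],PH_k(m_1)\big)\le3\epsilon\Big)\ge1-3n\,e^{-c_\epsilon nh^3}.
\end{equation}
In particular, if $h\to0$, then \eqref{eq:claim} holds for $\hat f=\hat b_n$ and all large $n$.
\end{theorem}

The proof, given in Section~\ref{sec:proof}, runs as follows. With high probability the design is spread out, so $V$ is at least of order $nh^3$. The noise in $\hat b_n$ has scale $V^{-1/2}$, and the rest of $\hat b_n(x)$ is an average of values of $m_1$ near $x$. Hence the error at the sample points is at most $\epsilon$. Rounding to the grid adds $2\epsilon$, and Theorem~\ref{th:stab} finishes the proof.

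\begin{remark}
For the truncated Gaussian kernel, $\mathrm dw_j/\mathrm dx=h^{-2}(X_j-x)w_j$, and so
\[
\hat m_{1,n}(x)=\frac{\sum_jw_j(X_j-\bar X)Y_j}{h^2\sum_jw_j}.
\]
In this case the entire correction is to divide by $V(x)$ instead of $h^2\sum_jw_j$.
\end{remark}

The next two results show that a correction is necessary. Call $K$ \emph{unimodal} if it is non-increasing on $[0,\infty)$. Then $S=[-s,s]$. By A.~\ref{A3}, $K$ is Lipschitz on $(-s,s)$, and integration by parts gives
\begin{equation}\label{eq:kappa}
\kappa:=-\frac{\int_{-s}^{s}vK'(v)\,dv}{\int K}=1-\frac{2sK(s-)}{\int K}\in[0,1-\delta].
\end{equation}
The range follows from $2s\delta\le2sK(s-)\le\int K\le2s$. For the Gaussian and Cauchy kernels truncated to $[-1,1]$, we have $\kappa\approx0.29$ and $\kappa=1-2/\pi\approx0.36$, respectively. Up to an endpoint term, the original estimator recovers $\kappa m_1$ rather than $m_1$.

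\begin{theorem}\label{th:NW}
Assume A.~\ref{A1}--A.~\ref{A3} and B.~\ref{B1}--B.~\ref{B5}, with $K$ unimodal. Put $\tau=\max(|\tau_1|,|\tau_2|)$ and $\beta=\max_{\partial\X}|m_1|$. Let $\epsilon>0$, $h\to0$ and $nh^6\to\infty$. There is $c>0$ such that, for all large $n$ and all $k$,
\[
\PP\Big(\delta_B\big(\PHhat_k[\hat m_{1,n}],PH_k(\kappa m_1)\big)\le3\epsilon+2\tau\beta\Big)\ge1-9n\,e^{-cnh^4}.
\]
\end{theorem}

\begin{corollary}\label{cor:false}
Let $K$ be a unimodal kernel satisfying A.~\ref{A1}--A.~\ref{A3}, let $0<\epsilon<\delta/10$, and let $h=n^{-1/7}$. Let $X$ and $u$ be independent and uniform on $[-1,1]$, and let
\[
Y=m(X)+u,\qquad m(x)=\frac x2-\frac{\sin2\pi x}{4\pi},\qquad m_1(x)=\sin^2\pi x.
\]
Then B.~\ref{B1}--B.~\ref{B5} hold. For $\hat f=\hat m_{1,n}$ and $k=0$, the left side of \eqref{eq:claim} tends to $0$, while the right side tends to $1$. Thus Theorem~3.1 of \cite{KD} is false.
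\end{corollary}

\begin{remark}
One step of \cite{KD} that fails is in the proof of their Result~8.1. In the integral
\[
\int h^{-1}K'\big((x-\xi)/h\big)\,\big(m(\xi)-m(x)\big)\,p(\xi)\,d\xi,
\]
the last two factors are replaced by upper bounds, which leads to the bound $0$. This is not allowed, because $K'$ changes sign. For unimodal $K$ and interior $x$, the integral equals $h\,p(x)\,\kappa m_1(x)\int K+o(h)$, so it is the term that carries the derivative.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under the assumptions of \cite{KD}, the persistent homology of $m_1$ can be recovered with the accuracy claimed there, and the proof is short, provided that $m_1$ is estimated by the local linear slope. The bound \eqref{eq:main} tends to $1$ as soon as $nh^3/\log n\to\infty$, which is weaker than $nh^6\to\infty$. The proof of Theorem~\ref{th:main} uses only the inequalities $\delta\mathbf 1_{[-s,s]}\le K\le\mathbf 1_{[-1,1]}$ on the kernel. With suitable $\delta$ and $s$, it therefore also covers kernels such as Epanechnikov's. The significance measure and the bandwidth rule in Section~4 of \cite{KD} are derived from \eqref{eq:claim} for $\hat m_{1,n}$, so they need to be revised as well.

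\section{Appendix}\label{sec:app}

\subsection{Notations}

\begin{itemize}
\item $\omega(r)=\sup\{|m_1(x)-m_1(y)|:x,y\in\X,\ |x-y|\le r\}$. It tends to $0$ with $r$.
\item $R=Y_{max}-Y_{min}$ and $q=p_{min}sh/4$.
\item The bandwidth $h$ is called \emph{small} if every component of $\X$, and every gap between components, is longer than $2h$. In that case $\X\cap\B_h(x)$ is an interval for each $x\in\X$.
\end{itemize}

\subsection{Hoeffding's inequality}

Let $Z_1,\dots,Z_n$ be independent, with $Z_j$ confined to an interval of length $r_j$. By Theorem~2 of \cite{Hoeffding}, for every $a>0$,
\[
\PP\Big(\sum_j(Z_j-\mathbb{E}Z_j)\ge a\Big)\le\exp\Big(-2a^2\Big/\sum_jr_j^2\Big).
\]
The same bound holds for the lower tail.

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}

We use two lemmas. The first is deterministic and contains all of the topology. The second concerns only the design points.

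\begin{lemma}\label{lem:top}
Let $h$ be small and let $f$ be tame on $\X$. Suppose that the balls $\B_h(X_i)$ cover $\X$, and that $|\hat f(X_i)-f(y)|\le\eta$ for all $i$ and all $y\in\X\cap\B_h(X_i)$. Then, for every $k$,
\[
\delta_B\big(\PHhat_k[\hat f],PH_k(f)\big)\le2\epsilon+\eta.
\]
\end{lemma}

\begin{proof}
Define a step function on $\X$ by
\[
g(y)=2\epsilon\max\big\{\lfloor\hat f(X_i)/2\epsilon\rfloor:\ |y-X_i|\le h\big\}.
\]
Then $\|g-f\|_\infty\le2\epsilon+\eta$, and $\{g\ge t\}=\hat D^\epsilon_t\cap\X$ is a finite union of intervals. Since $h$ is small, the rest of $\hat D^\epsilon_t$ consists of disjoint segments, each attached to $\{g\ge t\}$ at one endpoint of a component of $\X$. Collapsing these segments shows that the inclusion $\{g\ge t\}\subseteq\hat D^\epsilon_t$ is a homotopy equivalence. These inclusions commute with those between levels, so $\PHhat_k[\hat f]\cong PH_k(g)$. Now apply Theorem~\ref{th:stab}.
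\end{proof}

\begin{lemma}\label{lem:design}
Let $h$ be small. Let $G$ be the event that the balls $\B_h(X_i)$ cover $\X$ and that $V(X_i)\ge\delta s^3p_{min}nh^3/512$ for all $i$. Then $\PP(G^c)\le q^{-1}e^{-nq^2/2}$.
\end{lemma}

\begin{proof}
Cut each component of $\X$, of length $L$ say, into $\lceil3L/(sh)\rceil$ equal cells. The cells have lengths between $sh/4$ and $sh/3$. Each has probability at least $q$, so there are at most $1/q$ of them. By Hoeffding's inequality, outside an event of probability at most $q^{-1}e^{-nq^2/2}$, every cell contains at least $nq/2$ design points.

In that case the balls cover $\X$. Moreover, any $x\in\X$ lies in a block of three consecutive cells of one component, and $w_j\ge\delta$ for every $X_j$ in this block. The two outer cells are at least $sh/4$ apart, so one of them is at distance at least $sh/8$ from $\bar X$. That cell alone gives
\[
V(x)\ge\delta\cdot\frac{nq}2\cdot\Big(\frac{sh}8\Big)^2=\frac{\delta s^3p_{min}nh^3}{512}.\qedhere
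\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose a small $h_0$ with $\omega(2h_0)\le\epsilon/2$ and $32c_\epsilon h_0\le(sp_{min})^2$. For $h\le h_0$, the last condition gives $c_\epsilon h^3\le q^2/2$. We may assume $nq\ge1$, since otherwise $c_\epsilon nh^3<1/2$ and the right side of \eqref{eq:main} is negative. Lemma~\ref{lem:design} then gives $\PP(G^c)\le ne^{-c_\epsilon nh^3}$.

Condition on a design $X_1,\dots,X_n$ in $G$, and let $x=X_i$. The interval $I=\X\cap\B_h(x)$ contains every $X_j$ with $w_j>0$, and hence contains $\bar X$. For these $j$, the mean value theorem gives $\xi_j\in I$ with
\[
Y_j=m(\bar X)+m_1(\xi_j)(X_j-\bar X)+u_j .
\]
Substitute this in \eqref{eq:LL}. Since $\sum_jw_j(X_j-\bar X)=0$, we obtain
\begin{equation}\label{eq:key}
\hat b_n(x)=\sum_j\frac{w_j(X_j-\bar X)^2}{V(x)}\,m_1(\xi_j)+\sum_j\frac{w_j(X_j-\bar X)}{V(x)}\,u_j .
\end{equation}

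The first sum is a convex combination of values of $m_1$ on $I$. It is therefore within $\omega(2h)\le\epsilon/2$ of $m_1(y)$ for every $y\in I$.

In the second sum, the $u_j$ are conditionally independent and centered, and each lies in an interval of length $R$. Because $w_j^2\le w_j$, the squares of their coefficients add up to at most $1/V(x)$. By Hoeffding's inequality, this sum exceeds $\epsilon/2$ in absolute value with conditional probability at most
\[
2\exp\big(-\epsilon^2V(x)/(2R^2)\big)\le2e^{-c_\epsilon nh^3}.
\]

Take a union bound over $i$ and add $\PP(G^c)$. With probability at least $1-3ne^{-c_\epsilon nh^3}$, Lemma~\ref{lem:top} applies with $\hat f=\hat b_n$, $f=m_1$ and $\eta=\epsilon$. This proves \eqref{eq:main}. Since $M_\epsilon\ge1$, inequality \eqref{eq:claim} follows as soon as $C_{\epsilon/2}h^3\le c_\epsilon$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:NW} and Corollary \ref{cor:false}}

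These proofs concern the original estimator and are not needed for Theorem~\ref{th:main}.

\begin{proof}[Proof of Theorem \ref{th:NW}]
Take $n$ so large that $h$ is small and $h\le1$. Almost surely no two design points are exactly $sh$ apart, so \eqref{eq:NW} is defined at every $X_i$. Set $K'(\pm s)=0$. For $\phi\in\{K,K'\}$ and $r\in\{0,1\}$, put
\[
T_{\phi,r}(x)=\frac1n\sum_{j=1}^n\frac1h\,\phi\Big(\frac{x-X_j}h\Big)\Big(\frac{Y_j-m(x)}h\Big)^r .
\]
Subtracting a constant from all the responses does not change \eqref{eq:NW}. So the quotient rule gives $\hat m_{1,n}(X_i)=\Phi(T(X_i))$, where
\[
\Phi(T)=\frac{T_{K',1}T_{K,0}-T_{K,1}T_{K',0}}{T_{K,0}^2}.
\]

For $x\in\X$, let $J_x=\{v\in[-s,s]:x-hv\in\X\}$. This is an interval that contains $[0,s]$ or $[-s,0]$. For fixed $x$, each of the $n$ terms averaged in $T_{\phi,r}(x)$ has mean
\[
\int_{J_x}\phi(v)\Big(\frac{m(x-hv)-m(x)}h\Big)^rp(x-hv)\,dv=\mu_{\phi,r}(x)+o(1),
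\]
where
\[
\mu_{\phi,r}(x)=p(x)\int_{J_x}\phi(v)\,\big(-v\,m_1(x)\big)^r\,dv .
\]
The error is uniform in $x$, by the mean value theorem and the uniform continuity of $m_1$ and $p$ on $\X$. Each term is also bounded in absolute value by $Ah^{-2}$, for a constant $A$.

Fix $\rho>0$ and condition on $X_i$. The term $j=i$ contributes at most $A/(nh^2)=o(1)$ to $T_{\phi,r}(X_i)$. Hoeffding's inequality for the other terms gives, for all large $n$,
\[
\PP\big(|T_{\phi,r}(X_i)-\mu_{\phi,r}(X_i)|>\rho\big)\le2e^{-cnh^4},\qquad c=\rho^2/(8A^2).
\]
The vectors $\mu(x)$ are bounded uniformly in $x$ and $h$, and $\mu_{K,0}(x)\ge p_{min}\delta s$. Hence $\Phi$ is Lipschitz on a fixed neighborhood of them. Choose $\rho$ accordingly, and take a union bound over $i$, $\phi$ and $r$. Outside an event of probability at most $8ne^{-cnh^4}$,
\begin{equation}\label{eq:approx}
|\hat m_{1,n}(X_i)-\Phi(\mu(X_i))|\le\epsilon/2\quad\text{for all }i.
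\end{equation}

Let $W$ have density proportional to $K$ on $J_x$. By A.~\ref{A3},
\[
\Phi(\mu(x))=\kappa_x\,m_1(x),\qquad\kappa_x=-\operatorname{Cov}\big(W,W\psi(W)\big),
\]
and $|\kappa_x|\le\tau$ by the Cauchy--Schwarz inequality. If $x$ is at distance at least $h$ from $\partial\X$, then $J_x=[-s,s]$ and $\mathbb{E}W=0$, so $\kappa_x=\kappa$. Otherwise $|m_1(x)|\le\beta+\omega(h)$. In both cases,
\[
|\Phi(\mu(x))-\kappa m_1(x)|\le2\tau\big(\beta+\omega(h)\big).
\]
For large $n$, it follows from \eqref{eq:approx} that for all $i$ and all $y\in\X\cap\B_h(X_i)$,
\[
|\hat m_{1,n}(X_i)-\kappa m_1(y)|\le\epsilon/2+2\tau\beta+(2\tau+1)\,\omega(h)\le\epsilon+2\tau\beta .
\]
By Lemma~\ref{lem:design}, the balls fail to cover $\X$ with probability at most $ne^{-cnh^4}$ for large $n$. Since $\kappa\ge0$, the function $\kappa m_1$ is tame, and Lemma~\ref{lem:top} completes the proof.
\end{proof}

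\begin{proof}[Proof of Corollary \ref{cor:false}]
Assumptions B.~\ref{B1}--B.~\ref{B5} hold with $X_{max}=-X_{min}=1$, $p_{min}=1/2$, $Y_{max}=-Y_{min}=2$, $\gamma_1=-1$ and $M_1=2$. Increase $\tau_2$ if necessary, so that the denominator in \eqref{eq:C} is not zero. Then $0<C_{\epsilon/2}<\infty$. Since $nh^6=n^{1/7}$, the right side of \eqref{eq:claim} tends to $1$.

Here $\beta=0$. By Theorem~\ref{th:NW}, with probability tending to $1$, the diagram of $\PHhat_0[\hat m_{1,n}]$ is within $3\epsilon$ of that of $PH_0(\kappa m_1)$. It then has exactly one class that never dies, born at a level at most $\kappa+3\epsilon$. In degree $0$ that class is the oldest, so all its birth levels are at most $\kappa+3\epsilon\le1-\delta+3\epsilon$.

On the other hand, $\sin^2\pi x$ has two peaks of height $1$ separated by a zero, so the diagram of $PH_0(m_1)$ contains the point $(1,0)$. This point is at distance $1/2$ from the diagonal, and at distance at least $\delta-3\epsilon$ from every off-diagonal point of the estimated diagram. Therefore, with probability tending to $1$,
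\[
\delta_B\big(\PHhat_0[\hat m_{1,n}],PH_0(m_1)\big)\ge\min\{\delta-3\epsilon,\,1/2\}\ge\delta/2>5\epsilon.\qedhere
\]
\end{proof}

\end{document}
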